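\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,lmodern}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\eps}{\varepsilon}
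\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A coupling proof of the convergence to\\ infinitesimal gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dombry and Duchamps showed that gradient boosting with softmax trees, run for $t/\lambda$ steps with learning rate $\lambda\to0$, converges uniformly to the solution of a differential equation in the space of bounded functions. We give a short, self-contained proof of this theorem under the same assumptions. The algorithm is compared with a sum of independent trees, grown from the same random numbers along the limit path. Doob's inequality, applied one coordinate at a time, controls this sum, and Gr\"onwall's argument controls the difference. Neither tightness nor any auxiliary function space is needed. The proof also shows that the error is of order $\sqrt\lambda$ in the supremum norm, a rate previously obtained in an $L^2$ norm.
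\end{abstract}

\noindent\textbf{Keywords:} gradient boosting, softmax gradient tree, coupling, maximal inequality, stochastic Euler scheme.

\smallskip
\noindent\textbf{MSC 2020 subject classifications:} primary 60F17; secondary 60E15, 62G05.

\tableofcontents

\section{Introduction and main results}

\subsection{Background}

Gradient boosting \citep{F01} builds a predictor as a long sum of regression trees. Each tree is fitted to the residuals left by its predecessors and is multiplied by a learning rate $\lambda$. Since $\lambda$ is small in practice, it is natural to ask what the algorithm computes when $\lambda\to0$ and the number of trees grows like $1/\lambda$. For linear base learners, the answer was given by \citet{DE}. For trees, \citet{DD} introduced a softmax splitting rule and proved that the predictor converges, uniformly in space and locally uniformly in time, to the solution of a differential equation. They named this solution \emph{infinitesimal gradient boosting}. Their later papers \citep{DDb,DDc} start from the equation and let the sample size grow. To our knowledge, the original proof is the only one available for the limit $\lambda\to0$.

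That proof goes by compactness. Trees are encoded as signed measures and embedded in a specially built $L^2$ space. The algorithm is split into a positive and a negative part, which are shown to be tight in a Skorokhod space with the help of a descent lemma for the discrete training error. Hilbert-valued martingales identify the limit. Uniform convergence is then recovered from a multivariate P\'olya theorem, and this requires a separate study of the spatial regularity of the limit.

We replace all these steps by a direct estimate in the supremum norm. It rests on two facts. First, two softmax trees grown from the same random numbers, at predictors $F$ and $G$, have the same partition except with probability $O(\norm{F-G})$. We may therefore grow each tree at the deterministic limit instead of the current predictor, and the trees become \emph{independent}. Second, a sum of $N$ independent bounded trees of fixed depth stays uniformly within $O(\sqrt N)$ of its mean.

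The tools are classical. Comparing a dependent system with an independent one driven by the same noise is the synchronous coupling method, see \citet{S91}. The error decomposition that we use appears in \citet[Equation~(3.1)]{K16} for stochastic Euler schemes in finite dimension. There the random field is Lipschitz for each realization of the noise; this fails for trees, and the first fact above takes its place. Stopping a chain when it strays from its limit is also standard, see \citet{DN08}. The second fact combines symmetrization \citep[Section~2.3]{VW96} with an inequality of \citet{W69}, and we prove both in the form needed. From \citet{DD} we keep two elementary ideas, also proved again here: a tree is a combination of orthant indicators, and the decrease of the loss prevents the differential equation from exploding. Our contribution is the coupling estimate for trees, together with the observation that it makes these tools sufficient.

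The rest of this section describes the algorithm and states the results. Section~\ref{sec:trees} presents the two facts on trees, and Section~\ref{sec:igb} the comparison with independent trees. Section~\ref{sec:proofs} contains the proofs.

\subsection{Softmax gradient trees}

Fix a sample $(x_i,y_i)_{1\le i\le n}$ in $[0,1]^p\times\R$, a loss function $L$, integers $K,d\ge1$ and a parameter $\beta\in[0,\infty)$. Write $\ell_i=L(y_i,\cdot)$. Let $\B$ be the Banach space of bounded real functions on $[0,1]^p$, with supremum norm $\norm{\cdot}$. Expectations of random functions are taken pointwise, and inequalities between vectors are meant coordinatewise.

The following hypothesis is in force throughout. It is Assumption~1.8 of \citet{DD}, required only at the observed responses.

\begin{assumption}\label{ass}
For each $1\le i\le n$:
\begin{enumerate}[label={$(A\arabic*)$}]
\item\label{A1} $\ell_i:\R\to[0,\infty)$ has a positive, locally Lipschitz second derivative;
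\item\label{A2} $|\ell_i'|/\ell_i''$ is bounded on $\{z:\ell_i(z)\le c\}$ for every $c>0$.
\end{enumerate}
\end{assumption}

For $F\in\B$, set $r_i(F)=-\ell_i'(F(x_i))$ and $h_i(F)=\ell_i''(F(x_i))$. A set $A\subset[0,1]^p$ containing $n(A)$ sample points has mean residual and leaf value
\begin{equation}\label{eq:leaf}
\bar r(A;F)=\frac{\sum_{i:x_i\in A}r_i(F)}{n(A)},\qquad
\tilde r(A;F)=\frac{\sum_{i:x_i\in A}r_i(F)}{\sum_{i:x_i\in A}h_i(F)},
\end{equation}
with the convention $0/0=0$.

A \emph{split} $s=(j,u)\in\{1,\dots,p\}\times(0,1)$ cuts a box $A$ into
\[
A^0=A\cap\{x^j<\theta\},\quad A^1=A\cap\{x^j\ge\theta\},\qquad
\theta=(1-u)\inf_{x\in A}x^j+u\sup_{x\in A}x^j .
\]
Its score is
\[
\Delta(s,A;F)=\sum_{b\in\{0,1\}}\frac{n(A^b)}{n}\big(\bar r(A^b;F)-\bar r(A;F)\big)^2 .
\]
Among $K$ proposals $\mathbf s=(s^1,\dots,s^K)$, the softmax rule picks one with probability proportional to $e^{\beta\Delta}$. The cumulative probabilities are
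\[
Q_l(\mathbf s,A;F)=\frac{\sum_{k=1}^{l}e^{\beta\Delta(s^k,A;F)}}{\sum_{k=1}^{K}e^{\beta\Delta(s^k,A;F)}},\qquad 1\le l\le K .
\]

The nodes of a tree of depth $d$ are the binary words $v$ of length at most $d$, and those of length less than $d$ are internal. The randomness of one tree is a family $\zeta=(\mathbf s_v,\gamma_v)_v$ indexed by the internal nodes. Here $\mathbf s_v$ consists of $K$ uniformly distributed splits, $\gamma_v$ is uniform on $(0,1)$, and all these variables are independent.

\begin{definition}\label{def:tree}
Given $F\in\B$ and $\zeta$, start from $A_\varnothing=[0,1]^p$. At each internal node $v$, cut $A_v$ into $A_{v0}=A_v^0$ and $A_{v1}=A_v^1$ by the split $s_v^l$, where $l$ is the least index with $\gamma_v\le Q_l(\mathbf s_v,A_v;F)$. The softmax gradient tree and the infinitesimal boosting operator are
\[
\wT(F,\zeta)=\sum_{v\in\{0,1\}^d}\tilde r(A_v;F)\,\1_{A_v},\qquad \cT(F)=\E\,\wT(F,\zeta).
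\]
\end{definition}

This way of drawing from the softmax distribution is the one suggested in \citet[Remark~2.2]{DD}. It is no restriction, because the theorems below concern only the law of the algorithm.

\subsection{Tree-based gradient boosting}

Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. Gradient boosting with learning rate $\lambda>0$ and initial predictor $F_0\in\B$ is the recursion
\begin{equation}\label{eq:boost}
\hat F_0^\lambda=F_0,\qquad \hat F_{m+1}^\lambda=\hat F_m^\lambda+\lambda\,\wT(\hat F_m^\lambda,\zeta_{m+1}),\quad m\ge0 .
\end{equation}
In \citet{DD}, $F_0$ is the constant that minimizes $\sum_i\ell_i$. We allow any $F_0\in\B$.

\subsection{Main results}

The first theorem gives the convergence together with its rate.

\begin{theorem}\label{thm:cv}
There is a deterministic continuous path $(F_t)_{t\ge0}$ in $\B$ with the following property. For every $T>0$, there is a constant $C_T$ such that the error
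\[
\mathcal E_\lambda=\sup_{t\in[0,T]}\ \sup_{x\in[0,1]^p}\big|\hat F^\lambda_{\lfloor t/\lambda\rfloor}(x)-F_t(x)\big|
\]
satisfies
\begin{equation}\label{eq:main}
\E[1\wedge\mathcal E_\lambda]\le C_T\sqrt\lambda\qquad\text{for all }\lambda\in(0,1].
\end{equation}
In particular, as $\lambda\to0$, $\mathcal E_\lambda\to0$ in probability and $\mathcal E_\lambda=O_{\P}(\sqrt\lambda)$.
\end{theorem}

The second theorem identifies the limit.

\begin{theorem}\label{thm:ode}
Consider, in $\B$, the equation
\begin{equation}\label{eq:ode}
\frac{\rmd}{\rmd t}F_t=\cT(F_t),\qquad t\ge0 .
\end{equation}
\begin{enumerate}[(i)]
\item From each $F_0\in\B$ there starts exactly one solution defined on $[0,\infty)$.
\item This solution is the path of Theorem~\ref{thm:cv}.
\end{enumerate}
\end{theorem}

These statements contain the three main results of \citet{DD}: uniform convergence (their Theorem~1.9), the rate $\sqrt\lambda$ (Theorem~1.10) and the differential equation (Theorem~1.12). Their rate is stated in the $L^2$ norm of a probability measure on $[0,1]^p$, which is dominated by the supremum norm. Their further results, on positive and negative parts, regularity and long-time behavior, are neither used nor reproved here.

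\begin{example}[the rate is sharp]
Take $p=d=K=1$, $L(y,z)=\frac12(y-z)^2$, the two observations $(0,-1)$ and $(1,1)$, and $F_0=0$. Every split separates the observations, so their residuals after $k$ steps are $\mp(1-\lambda)^k$. Hence
\[
\hat F_m^\lambda(1/2)=\lambda\sum_{k<m}(1-\lambda)^k\eps_k,
\]
where the $\eps_k$ are independent uniform signs. By Lindeberg's theorem, $\lambda^{-1/2}\hat F^\lambda_{\lfloor t/\lambda\rfloor}(1/2)$ converges in law to $\mathcal N(0,(1-e^{-2t})/2)$. Thus $F_t(1/2)=0$, and the order $\sqrt\lambda$ cannot be improved.
\end{example}

\section{Properties of softmax gradient trees}\label{sec:trees}

\subsection{A Lipschitz property in the mean}

For fixed $\zeta$, the map $F\mapsto\wT(F,\zeta)$ is in general discontinuous, because the selected split can jump. A jump requires some $Q_l$ to cross some $\gamma_v$, and this is unlikely when $F$ moves little.

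\begin{proposition}\label{prop:coupling}
For every $R>0$, there is a constant $C$ such that, whenever $\norm F,\norm G\le R$,
\[
\sup_\zeta\norm{\wT(F,\zeta)}\le C
\qquad\text{and}\qquad
\E\norm{\wT(F,\zeta)-\wT(G,\zeta)}\le C\norm{F-G}.
\]
Consequently, $\norm{\cT(F)}\le C$ and $\norm{\cT(F)-\cT(G)}\le C\norm{F-G}$.
\end{proposition}

The proof is given in Section~\ref{sec:proofs-trees}. \citet[Proposition~4.1]{DD} derive the Lipschitz property of $\cT$ from an explicit density for the law of the splits. What matters for us is that the norm stands \emph{inside} the expectation.

\subsection{Sums of independent trees}

The indicator of a leaf $A_v$ is a product of $d$ factors: one of the form $\1_{\{x^j\ge\theta\}}$ for each letter $1$ in $v$, and one of the form $1-\1_{\{x^j\ge\theta\}}$ for each letter $0$. Expanding these products for all leaves gives $(1+2)^d$ terms, and each term is a multiple of an orthant indicator. Thus
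\begin{equation}\label{eq:orthants}
\wT(F,\zeta)(x)=\sum_{b=1}^{3^d}c_b\,\1_{\{a_b\le x\}},\qquad x\in[0,1]^p,
\end{equation}
where $a_b\in[0,1]^p$ and each $c_b$ is a leaf value up to sign, so that $|c_b|\le\norm{\wT(F,\zeta)}$.

\begin{proposition}\label{prop:max}
Let $U_k(x)=\sum_{b=1}^Bc_{k,b}\1_{\{a_{k,b}\le x\}}$, $1\le k\le N$, be random functions on $[0,1]^p$. Assume that the $N$ arrays $(a_{k,b},c_{k,b})_{1\le b\le B}$ are independent and that $|c_{k,b}|\le C$. Then
\[
\E\max_{m\le N}\Big\lVert\sum_{k=1}^m(U_k-\E U_k)\Big\rVert\le 2^{p+2}BC\sqrt N .
\]
\end{proposition}

This is also proved in Section~\ref{sec:proofs-trees}.

\begin{remark}
Independence cannot be weakened to a martingale property, as a bisection familiar from online learning shows \citep{L88}. Let $p=1$ and $U_k(x)=\eps_k\1_{\{a_k\le x\}}$, with independent uniform signs $\eps_k$. Starting from $[0,1]$, let $a_k$ be the midpoint of the current interval, and keep the right half if $\eps_k=1$, the left half otherwise. The $U_k$ are martingale differences. Yet inside the last interval their sum equals $\#\{k\le N:\eps_k=1\}$, which has mean $N/2$. This is why we avoid the martingale decomposition of~\eqref{eq:boost}.
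\end{remark}

\section{Convergence to infinitesimal gradient boosting}\label{sec:igb}

Theorem~\ref{thm:ode}~(i) is proved first, without reference to the algorithm. Let $(F_t)_{t\ge0}$ be the solution that it provides. Fix $T>0$, and let $C$ be the constant of Proposition~\ref{prop:coupling} for
\[
R=1+\sup_{t\in[0,T]}\norm{F_t}.
\]
This constant does not depend on $\lambda$. Put $N=\lfloor T/\lambda\rfloor$.

We compare the algorithm with the sequence
\begin{equation}\label{eq:G}
G_m=F_0+\lambda\sum_{k=0}^{m-1}\wT(F_{k\lambda},\zeta_{k+1}),\qquad 0\le m\le N .
\end{equation}
It uses the same variables $\zeta_k$ as~\eqref{eq:boost}, but its trees are grown at deterministic predictors and are therefore independent. The errors of the two sequences are measured by
\[
\eta=\max_{m\le N}\norm{G_m-F_{m\lambda}}
\qquad\text{and}\qquad
\delta_m=1\wedge\max_{k\le m}\norm{\hat F_k^\lambda-F_{k\lambda}} .
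\]
The truncation at $1$ spares us any a priori bound on the algorithm.

\begin{proposition}\label{prop:compare}
With this notation:
\begin{enumerate}[(i)]
\item $\E\eta\le 2^{p+2}3^dC\sqrt{T\lambda}+C^2T\lambda$;
\item $\E\delta_N\le e^{CT}\,\E\eta$.
\end{enumerate}
\end{proposition}

Section~\ref{sec:proofs-igb} proves this proposition and deduces the main results from it.

\section{Proofs}\label{sec:proofs}

Beyond elementary facts, we use two textbook results. The Cauchy--Lipschitz theorem says that a locally Lipschitz vector field on a Banach space has, from each initial point, a unique maximal solution, defined on some interval $[0,t^*)$. Doob's inequality says that $\E\max_{m\le N}Y_m^2\le4\,\E Y_N^2$ for every nonnegative submartingale $(Y_m)$.

Measurability causes no difficulty. The value $\wT(F,\zeta)(x)$ is a Borel function of $(F(x_i))_i$, $\zeta$ and $x$. By~\eqref{eq:orthants}, a tree is continuous in $x$ along coordinatewise decreasing sequences. By dominated convergence, so are $\cT(F)$ and $F_t-F_0$. Hence every random supremum over $x$ below can be restricted to rational points. Likewise, by right-continuity, the supremum over $t$ in $\mathcal E_\lambda$ can be restricted to $T$ and the rational times.

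\subsection{Proofs related to Section~\ref{sec:trees}}\label{sec:proofs-trees}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
View $\tilde r(A;F)$ and $Q_l(\mathbf s,A;F)$ as functions of $z=(F(x_i))_i\in\R^n$. They are smooth in $(r_i,h_i)_i\in(\R\times(0,\infty))^n$, hence locally Lipschitz in $z$ by~\ref{A1}. They involve $A$ and $\mathbf s$ only through the sets of sample points lying in $A$ and in its proposed halves, so only finitely many different functions occur. Let $c$ bound their absolute values and their Lipschitz constants on $[-R,R]^n$, for the maximum norm. Then $\norm{\wT(F,\zeta)}\le c$, and likewise for $G$.

Let $(A_v)$ be the cells of the tree grown at $F$. Call an internal node $v$ \emph{bad} if, for some $l$, the variable $\gamma_v$ lies in the closed interval with endpoints
\[
Q_l(\mathbf s_v,A_v;F)\qquad\text{and}\qquad Q_l(\mathbf s_v,A_v;G).
\]
Each of these $K$ intervals has length at most $c\norm{F-G}$. The cell $A_v$ is determined by the variables at the strict ancestors of $v$, so $\gamma_v$ is independent of $(\mathbf s_v,A_v)$. Summing over the internal nodes gives
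\[
\P(\text{some node is bad})\le 2^dKc\,\norm{F-G}.
\]

If no node is bad then, by induction from the root, the tree grown at $G$ selects the same splits as the tree grown at $F$. The two trees then have the same leaves and differ by at most $c\norm{F-G}$. In all cases they differ by at most $2c$. We can therefore take $C=c+2^{d+1}Kc^2$.
\end{proof}

The next lemma is a special case of the inequality of \citet{W69}.

\begin{lemma}\label{lem:wichura}
Let $a_1,\dots,a_N\in\R^q$ and $c_1,\dots,c_N\in\R$ be deterministic, and let $\eps_1,\dots,\eps_N$ be independent uniform signs. Then
\[
\E\sup_{x\in\R^q}\Big|\sum_{k=1}^N\eps_kc_k\1_{\{a_k\le x\}}\Big|^2\le4^q\sum_{k=1}^Nc_k^2 .
\]
\end{lemma}

\begin{proof}
We use induction on $q$. For $q=0$, all indicators equal $1$ and the two sides are equal. For $q\ge1$, relabel the terms so that the last coordinates of $a_1,\dots,a_N$ are nondecreasing, and let $a_k'\in\R^{q-1}$ collect the other coordinates. For any $x$, the condition on the last coordinate selects an initial segment of the indices. So the supremum is at most $\max_{m\le N}Y_m^2$, where
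\[
Y_m=\sup_{x'\in\R^{q-1}}\Big|\sum_{k=1}^m\eps_kc_k\1_{\{a_k'\le x'\}}\Big| .
\]
As a maximum of finitely many absolute values of martingales in the filtration of the signs, $(Y_m)$ is a nonnegative submartingale. Doob's inequality and the induction hypothesis give
\[
\E\max_{m\le N}Y_m^2\le4\,\E Y_N^2\le4^q\sum_{k=1}^Nc_k^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Write $\norm{(f_k)}_*=\max_{m\le N}\norm{f_1+\dots+f_m}$, which is a norm on $\B^N$. Let $(U_k')$ be an independent copy of $(U_k)$, and let $(\eps_k)$ be independent uniform signs, independent of both. The functions $U_k-U_k'$ are independent and symmetric. Jensen's inequality, this symmetry and the triangle inequality give in turn
\begin{align*}
\E\norm{(U_k-\E U_k)}_*&\le\E\norm{(U_k-U_k')}_*\\
&=\E\norm{(\eps_k(U_k-U_k'))}_*\le2\,\E\norm{(\eps_kU_k)}_* .
\end{align*}
Now treat the index $k$ as one more coordinate:
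\[
\sum_{k=1}^m\eps_kU_k(x)=\sum_{b=1}^B\ \sum_{k=1}^N\eps_kc_{k,b}\,\1_{\{(a_{k,b},k)\le(x,m)\}} .
\]
Condition on all the $a_{k,b}$ and $c_{k,b}$. By Lemma~\ref{lem:wichura} with $q=p+1$ and the Cauchy--Schwarz inequality, the supremum over $(x,m)$ of the absolute value of each inner sum has mean at most $2^{p+1}C\sqrt N$. Summing over $b$ completes the proof.
\end{proof}

\subsection{Proofs related to Section~\ref{sec:igb} and proofs of the main results}\label{sec:proofs-igb}

\begin{proof}[Proof of Theorem~\ref{thm:ode}~(i)]
We follow the argument of \citet[Theorem~4.3]{DD}. By Proposition~\ref{prop:coupling}, $\cT$ is locally Lipschitz on $\B$, so~\eqref{eq:ode} has a unique maximal solution on some $[0,t^*)$. Along it,
\[
\frac{\rmd}{\rmd t}\sum_{i=1}^n\ell_i(F_t(x_i))
=-\E\Big[\sum_{v\in\{0,1\}^d}\tilde r(A_v;F_t)\sum_{i:x_i\in A_v}r_i(F_t)\Big]\le0,
\]
because by~\eqref{eq:leaf} each leaf value has the sign of the sum that it multiplies. The losses are nonnegative, so each $\ell_i(F_t(x_i))$ stays bounded. By~\ref{A2}, there is $M$ such that $|r_i(F_t)|\le Mh_i(F_t)$ for all $i$ and all $t<t^*$. Summing over a leaf gives $|\tilde r(A_v;F_t)|\le M$, whence $\norm{\cT(F_t)}\le M$. If $t^*$ were finite, the Lipschitz path $(F_t)$ would have a limit in $\B$ at $t^*$, and the solution could be continued from that limit. Hence $t^*=\infty$.
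\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
\textit{(i)} Put $U_{k+1}=\wT(F_{k\lambda},\zeta_{k+1})$, so that $\E U_{k+1}=\cT(F_{k\lambda})$. By~\eqref{eq:ode} and~\eqref{eq:G}, for $m\le N$,
\[
G_m-F_{m\lambda}=\lambda\sum_{k=1}^m(U_k-\E U_k)
+\int_0^{m\lambda}\big(\cT(F_{\lambda\lfloor s/\lambda\rfloor})-\cT(F_s)\big)\,\rmd s .
\]
By Proposition~\ref{prop:coupling}, the map $s\mapsto F_s$ is $C$-Lipschitz on $[0,T]$, and so $s\mapsto\cT(F_s)$ is $C^2$-Lipschitz there. The integral therefore has norm at most $C^2T\lambda$. By~\eqref{eq:orthants}, Proposition~\ref{prop:max} applies to the sum with $B=3^d$. Since $\lambda\sqrt N\le\sqrt{T\lambda}$, the bound follows.

\medskip\noindent
\textit{(ii)} Put $D_k=\norm{\wT(\hat F_k^\lambda,\zeta_{k+1})-\wT(F_{k\lambda},\zeta_{k+1})}$. Subtracting~\eqref{eq:G} from the summed recursion~\eqref{eq:boost} gives $\norm{\hat F_m^\lambda-G_m}\le\lambda\sum_{k<m}D_k$. Hence $\delta_m\le\eta+\lambda\sum_{k<m}D_k$ for all $m\le N$. The sequence $(\delta_k)$ is constant once it reaches $1$. If it does so before time $m$, we apply the last inequality at the first index where this happens. In either case,
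\begin{equation}\label{eq:stopped}
\delta_m\le\eta+\lambda\sum_{k<m}D_k\1_{\{\delta_k<1\}},\qquad m\le N .
\end{equation}

On the event $\{\delta_k<1\}$, the functions $\hat F_k^\lambda$ and $F_{k\lambda}$ have norm at most $R$ and are at distance at most $\delta_k$. Both $\delta_k$ and $\hat F_k^\lambda$ are determined by $\zeta_1,\dots,\zeta_k$, which are independent of $\zeta_{k+1}$. Conditioning on these variables, Proposition~\ref{prop:coupling} yields
\[
\E\big[D_k\1_{\{\delta_k<1\}}\big]\le C\,\E\delta_k .
\]
Taking expectations in~\eqref{eq:stopped}, we get $\E\delta_m\le\E\eta+C\lambda\sum_{k<m}\E\delta_k$. By induction, $\E\delta_m\le(1+C\lambda)^m\,\E\eta$ for $m\le N$, and $(1+C\lambda)^N\le e^{CT}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cv} and~\ref{thm:ode}~(ii)]
Take for $(F_t)$ the solution of~\eqref{eq:ode} started at $F_0$, which is deterministic and continuous. Since it is $C$-Lipschitz on $[0,T]$, we have $1\wedge\mathcal E_\lambda\le\delta_N+C\lambda$. For $\lambda\le1$, Proposition~\ref{prop:compare} then gives~\eqref{eq:main} with
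\[
C_T=e^{CT}\big(2^{p+2}3^dC\sqrt T+C^2T\big)+C .
\]
Finally, Markov's inequality gives $\P(\mathcal E_\lambda\ge a\sqrt\lambda)\le C_T/a$ whenever $a\ge1$ and $\lambda\le a^{-2}$. Hence $\mathcal E_\lambda=O_\P(\sqrt\lambda)$, and in particular $\mathcal E_\lambda\to0$ in probability.
\end{proof}

\end{document}
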